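# A short proof and a correction of the FedGen guarantees for federated robot motion planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main theorem of Yuan, Xu and Zhu on the federated reinforcement learning algorithm FedGen. That theorem asserts almost-sure convergence, almost consensus and Pareto improvement. It cannot be proved at full strength, because the last two assertions are false: we give counterexamples within the original robot model. We prove the convergence assertion in a stronger form. We prove the other two along almost every sample path, with the original constants and one additive error term. The proof needs a single lemma and no convergence theory for stochastic gradient descent. The error term vanishes for exact measurements, and we bound its expectation explicitly.

## 1 Introduction

A robot deployed without retraining needs a control policy whose cost is small on average over environments it has not seen. Yuan, Xu and Zhu [1] propose FedGen for learning such a policy from data held by several learners. Each learner runs stochastic gradient descent (SGD) until its measured gradient is small. It may then restart from the best policy reported to a central server, the Cloud. The main guarantee [1, Theorem 3.6] has three parts: the learners converge (T3), their final costs nearly agree (T4), and a learner that moves after its first stop benefits (T5).

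Two lines of work bear on this theorem. The first concerns SGD with inexact gradients. Patel [2] analyzes gradient-based stopping rules by first proving that the true gradients converge to zero, and [1] takes a similar route through [3]. Ajalloeian and Stich [4] give descent inequalities that allow biased gradients. The second concerns selection bias. A sample mean is generally biased once it has been selected for looking good. Shin, Ramdas and Rinaldo [5, 6] study this effect for bandits, and it is the reason (T4) and (T5) fail.

**Contribution statement.**

- (C1) We prove (T3), and corrected forms of (T4) and (T5), from one elementary lemma (Theorem 3.3).
- (C2) We bound the correction in terms of the parameters of the problem (Theorem 3.4).
- (C3) We show that (T4) and (T5) are false without a correction (Proposition 3.5).

**Distinction statement.** The only earlier argument we know is that of [1]. It uses seven lemmas, including unbiasedness of the gradient estimates, and an external convergence result for SGD. We replace these by a telescoping sum in which the round where a learner stops is charged like a gradient step. Unbiasedness is not needed.

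Three ideas are kept from [1]: counting the restarts, examining why the last restart test fails, and comparing the first restart with the last. Our descent inequality is a variant of standard ones [3, 4]. The proof of Theorem 3.4 borrows from queueing theory Lindley's recursion [7] and Kingman's device of squaring it [8].

*Notations.* The superscript $[i]$ refers to learner $i$ in a finite set $\mathcal V$. The superscripts $\max$ and $\min$ denote extrema over $\mathcal V$. The norm is Euclidean.

## 2 Problem Formulation

This section recalls the model of [1].

### 2.1 Robot motion planning with zero-shot generalization

An environment $E$ consists of a disturbance $d_E$, an obstacle region and a goal region. The robot obeys
$$x_{t+1}=f(x_t,u_t)+d_E(x_t,u_t),\qquad x_0=x_{int},$$
with inputs chosen by a policy $\pi_\theta$, $\theta\in\mathbb R^{n_\theta}$. Let $t_E$ be the first positive time at which it reaches the goal without having collided, with $t_E=\infty$ if there is none. The cost is $J_E(x_{int};\pi_\theta)\triangleq1-e^{-t_E}$. The learners seek to minimize
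$$\eta(\theta)\triangleq\mathbb E[J_E(x_{int};\pi_\theta)]\in[0,1],\qquad E\sim\mathcal P_E,\quad x_{int}\sim\mathcal P_{int|E}.$$

### 2.2 Federated reinforcement learning

To *measure* a parameter $\theta$, learner $i$ draws $n_{\mathcal E}^{[i]}$ environments and $n_{int|\mathcal E}^{[i]}$ initial states in each. It computes the average cost $y\in[0,1]$ and an estimate $z$ of $\nabla\eta(\theta)$. In [1], $z$ is the average of the sampled gradients.

**Assumption 2.1** *(Sampling).* Within a measurement, the environments with their initial states are independent draws from the above distributions. Each measurement uses a new independent sample. ∎

Independence across iterations is not listed as an assumption in [1], but it is used in the proof of [1, Lemma 4.6]. Our counterexamples hold whether or not samples are redrawn.

## 3 Algorithm Statement

This section describes FedGen and states what it does and does not guarantee.

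### 3.1 The FedGen algorithm

Fix $\rho\in(2/3,1)$ and $\gamma\in(0,1)$. Learner $i$ has an initial parameter $\theta_0^{[i]}$ and constants $r^{[i]},q^{[i]}>0$. Its step sizes and local bias are
$$s_k^{[i]}\triangleq\frac{r^{[i]}}{(k+1)^\rho},\qquad b^{[i]}\triangleq\sqrt{\frac{\log(2/\gamma)}{2n_{\mathcal E}^{[i]}n_{int|\mathcal E}^{[i]}}}.$$
In each round a learner is either *active* or *stopped*. In round $0$ all learners are active and $\zeta_0^{[i]}=1$. Round $k\ge0$, which is iteration $k+1$ of [1, Algorithm 1], has three stages. Variables that are not assigned keep their values.

1. *Learner-based update.* An active learner measures $\theta_k^{[i]}$ and obtains $(y_k^{[i]},z_k^{[i]})$. If $\|z_k^{[i]}\|\ge q^{[i]}$, it sets $\theta_{k+1}^{[i]}=\theta_k^{[i]}-s_k^{[i]}z_k^{[i]}$ and stays active. Otherwise it is stopped from round $k+1$.

2. *Cloud update.* Among all measurements so far, the Cloud broadcasts one, $(j,l)$, that minimizes $y_l^{[j]}+b^{[j]}$. Denote the minimum by $m_k$. Ties are broken arbitrarily, except that a round without new measurements repeats the previous broadcast.

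3. *Learner-based fusion.* A learner $i$ that is stopped in round $k$ *adopts* the broadcast if
$$j\ne i\quad\text{and}\quad m_k<\min\{y_k^{[i]}-b^{[i]},\ \zeta_k^{[i]}\}.\tag{1}$$
It then sets $\theta_{k+1}^{[i]}=\theta_l^{[j]}$ and $\zeta_{k+1}^{[i]}=y_l^{[j]}$, and is active in round $k+1$.

A *run* of a learner is a maximal interval of rounds in which it is active. Every round of a run except the last makes a gradient step, and every adoption starts a new run. Let $\theta_{fs}^{[i]}$ be the parameter at which learner $i$ first stops.

### 3.2 Performance guarantees

Let $\mathcal F_k$ be the history before the measurements of round $k$, and let $\xi_k^{[i]}\triangleq z_k^{[i]}-\nabla\eta(\theta_k^{[i]})$.

**Assumption 3.1** *(Regularity).* The function $\eta$ is $L_\eta$-Lipschitz, and $\nabla\eta$ is $L_{\nabla\eta}$-Lipschitz. ∎

**Assumption 3.2** *(Gradient error).* There is $\sigma^{[i]}>0$ such that $\mathbb E[\|\xi_k^{[i]}\|^2\mid\mathcal F_k]\le(\sigma^{[i]})^2$ whenever learner $i$ is active in round $k$. ∎

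These are Assumptions 3.2–3.4 of [1], with the variance bound understood to hold for each new measurement. Under the conditions
$$r^{[i]}\le\frac1{2L_{\nabla\eta}},\qquad q^{[i]}\ge4\sigma^{[i]}\qquad(i\in\mathcal V),\tag{2}$$
Theorem 3.6 of [1] asserts the following, where $A_i\triangleq\{\theta_\infty^{[i]}\ne\theta_{fs}^{[i]}\}$.

- (T3) Each $\theta_k^{[i]}$ converges almost surely to a limit $\theta_\infty^{[i]}$.
- (T4) $\mathbb E[\max_j\eta(\theta_\infty^{[j]})-\min_j\eta(\theta_\infty^{[j]})]\le2b^{\max}$.
- (T5) $\mathbb E[\eta(\theta_\infty^{[i]})-\eta(\theta_{fs}^{[i]})\mid A_i]\le-2b^{\min}$.

Our correction is $X\triangleq2G+D^{\max}$, where
$$G\triangleq\sup_{i,k}\big|y_k^{[i]}-\eta(\theta_k^{[i]})\big|,\qquad D^{[i]}\triangleq\eta(\theta_\infty^{[i]})-\min_{k\in\text{last run of }i}\eta(\theta_k^{[i]}).$$
Thus $G$ is the largest evaluation error, and $D^{[i]}$ is how far learner $i$ ends above the best point of its last run.

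**Theorem 3.3.** *Under Assumptions 2.1, 3.1 and 3.2 and conditions (2), the following hold almost surely.*

*(T3, Almost-sure convergence). Only finitely many measurements are made. In particular, each sequence $\theta_k^{[i]}$ is eventually constant.*

*(T4′, Almost consensus).* $\ \max_j\eta(\theta_\infty^{[j]})-\min_j\eta(\theta_\infty^{[j]})\le2b^{\max}+X$.

*(T5′, Pareto improvement). On $A_i$,* $\ \eta(\theta_\infty^{[i]})-\eta(\theta_{fs}^{[i]})\le-2b^{\min}+X$. ∎

To quantify $X$, define
$$R\triangleq1+\frac1{b^{\min}},\qquad B\triangleq2+R\sum_{i\in\mathcal V}\Big(3+\frac1{r^{[i]}(\sigma^{[i]})^2}\Big),\qquad \delta^{[i]}\triangleq2r^{[i]}\sigma^{[i]}(L_\eta+12\sigma^{[i]}).$$

**Theorem 3.4** *(Size of the correction). Under the same hypotheses, every event $A$ of probability $p>0$ satisfies*
$$\mathbb E[X\mid A]\le\varepsilon(p)\triangleq2\sqrt{\frac{1+\log(B/p)}{(1-\rho)\,n_{\mathcal E}^{\min}}}+\sqrt{\frac1p\sum_{i\in\mathcal V}(\delta^{[i]})^2}.$$
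*Hence (T4) holds with right-hand side $2b^{\max}+\varepsilon(1)$. If $P(A_i)>0$, then (T5) holds with right-hand side $-2b^{\min}+\varepsilon(P(A_i))$.* ∎

The next result shows that some correction is necessary.

**Proposition 3.5** *(Failure of (T4) and (T5)). Let every learner use $n$ environments and one initial state per environment, so that all local biases equal a common value $b$. There is a motion planning problem with the following properties. In both cases Assumptions 2.1, 3.1 and 3.2 hold, and $r^{[i]},q^{[i]}$ may be any values satisfying (2).*

*(a) With $M+1$ suitably initialized learners,*
$$\mathbb E\big[\max_j\eta(\theta_\infty^{[j]})-\min_j\eta(\theta_\infty^{[j]})\big]\ge\frac{1-(1-\lambda)^M}{2e},$$
*where $\lambda\triangleq P(\mathrm{Bin}(n,\tfrac12)\le2ebn)\ge2^{-n}$. So (T4) fails whenever $2b<1/(2e)$ and $M$ is large.*

*(b) If $2b<1/e$, then with two suitably initialized learners, $P(A_1)>0$ and $\eta(\theta_\infty^{[1]})=\eta(\theta_{fs}^{[1]})$ almost surely. So (T5) fails, with or without the conditioning.* ∎

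### 3.3 Discussion

*(Where the earlier argument fails).* A new measurement satisfies $\mathbb E[y-\eta(\theta)]=0$. Sections 4.2.3 and 4.2.4 of [1] apply this identity to measurements selected by comparing the values $y$, for which it need not hold. The proof of the optimality gap [1, Theorem 3.7] invokes (T4) and (T5), so it is affected too. We make no claim about that statement.

*(Recovering the original bounds).* If values and gradients are measured exactly, then $G=0$, and no gradient step increases $\eta$, by (5) below. Hence $X=0$, and Theorem 3.3 gives (T4) and (T5) as stated in [1].

*(The number of learners versus the sample size).* Take $M=2^n$ in Proposition 3.5(a). As $n\to\infty$, we have $b\to0$, while the expected gap stays above $(1-e^{-1})/(2e)$. So no constant multiple of $b^{\max}$ repairs (T4). In this regime a term of order $\sqrt{\log|\mathcal V|/n}$, as in Theorem 3.4, is unavoidable.

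*(A small instance).* Take $\gamma=0.01$, $n=315$ and ten learners. Then $2b=0.18341\ldots$ and $2ebn=157.04\ldots$, so $\lambda=1/2$. The expected gap is at least $(1-2^{-9})/(2e)=0.18358\ldots$, which exceeds $2b$.

## 4 Proofs

### 4.1 Proof of Theorem 3.3

Section 4.1.1 records the effect of one adoption and of one run. The three assertions are then proved in turn.

#### 4.1.1 Preliminary results

Fix a learner $i$ and omit its superscript. If it adopts $(j,l)$ in round $k$, then $\zeta_{k+1}=m_k-b^{[j]}$, and (1) gives
$$\zeta_{k+1}\le m_k-b^{\min}<\min\{y_k-2b^{\min},\ \zeta_k-b^{\min}\}.\tag{3}$$
So $\zeta_k\in[0,1]$ is nonincreasing and drops by more than $b^{\min}$ at each adoption. The learner therefore has at most $R$ runs.

Let $a_k$ be the indicator that the learner is active in round $k$. It is $\mathcal F_k$-measurable. Define
$$v_k\triangleq a_ks_k\min\{\|\xi_k\|^2-8\sigma^2,\ L_\eta\|\xi_k\|\}.$$
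Then $-8\sigma^2s_k\le v_k\le a_ks_kL_\eta\|\xi_k\|$, and Assumption 3.2 yields
$$\mathbb E[v_k\mid\mathcal F_k]\le-7\sigma^2s_ka_k,\qquad \mathbb E[v_k^2]\le s_k^2\sigma^2(L_\eta+8\sigma)^2.\tag{4}$$

**Lemma 4.1.** *If rounds $l\le l'$ belong to the same run, then*
$$\eta(\theta_{l'})-\eta(\theta_l)\le8r\sigma^2+\sum_{k=l}^{l'}v_k.$$

**Proof:** Let $l\le k<l'$, so that round $k$ makes a gradient step. Write $g=\nabla\eta(\theta_k)$, $z=z_k$ and $s=s_k$. Smoothness and $sL_{\nabla\eta}\le1/2$ give
$$\eta(\theta_k-sz)-\eta(\theta_k)\le-s\langle g,z\rangle+\tfrac s4\|z\|^2=s\Big(\|z-g\|^2-\tfrac12\|z\|^2-\|g-\tfrac z2\|^2\Big).$$
Since $\|z\|\ge4\sigma$, this is at most $s(\|\xi_k\|^2-8\sigma^2)$.

The same inequality with $g$ in place of $z$ shows that $\eta(\theta_k-sg)\le\eta(\theta_k)$. Lipschitz continuity then gives $\eta(\theta_k-sz)-\eta(\theta_k)\le sL_\eta\|\xi_k\|$. Hence
$$\eta(\theta_{k+1})-\eta(\theta_k)\le v_k.\tag{5}$$
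Sum over $l\le k<l'$ and add $0\le8r\sigma^2+v_{l'}$. ∎

#### 4.1.2 Proof of (T3)

Apply Lemma 4.1 to the part of each run lying in $[0,K]$. There are at most $R$ runs, $\eta\in[0,1]$, and $v_k=0$ outside the runs. Therefore
$$\sum_{k=0}^Kv_k\ge-R(1+8r\sigma^2).$$
Take expectations, use (4), and let $K\to\infty$. By monotone convergence,
$$\mathbb E\sum_{k\ge0}\frac{a_k}{(k+1)^\rho}\le\frac{R(1+8r\sigma^2)}{7r\sigma^2}<\infty.\tag{6}$$
An infinite run would make the series diverge, since $\rho<1$. So almost surely each of the finitely many runs is finite. After the last one the learner neither measures nor moves. ∎

#### 4.1.3 Proof of (T4′)

By (T3), the variables $y_k$, $\zeta_k$, $m_k$ and the broadcast are eventually constant. Denote their final values by $y_\infty$, $\zeta_\infty$, $m$ and $(j,l)$. If learner $i$ ever adopts, its last run starts at a parameter whose reported cost was $\zeta_\infty$. In that case
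$$\eta(\theta_\infty)\le\zeta_\infty+G+D.\tag{7}$$

We claim that every learner satisfies
$$\eta(\theta_\infty)\le m+b^{\max}+G+D.\tag{8}$$
In all late rounds the learner is stopped and test (1) fails. There are three possible reasons.

*Case 1: $m\ge y_\infty-b$.* Then $\eta(\theta_\infty)\le y_\infty+G\le m+b+G$.

*Case 2: $\zeta_\infty\le m<y_\infty-b$.* Then $\zeta_\infty<1$, so the learner has adopted, and (7) gives (8).

*Case 3: $m<\zeta_\infty$ and $j=i$.* We have $m_k=m$ for all $k\ge l$. By (3), an adoption in such a round would force $\zeta_\infty<m$. So round $l$ belongs to the learner's last run, and $\eta(\theta_\infty)\le\eta(\theta_l)+D\le m+G+D$.

This proves (8). Finally, every $i'\in\mathcal V$ satisfies
$$m\le y_\infty^{[i']}+b^{[i']}\le\eta(\theta_\infty^{[i']})+G+b^{\max}.$$
Substituting this into (8) gives (T4′). ∎

#### 4.1.4 Proof of (T5′)

On $A_i$ the learner adopts at least once. In the round $k$ of its first adoption, $\theta_k=\theta_{fs}$. By (3),
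$$\zeta_\infty\le\zeta_{k+1}<y_k-2b^{\min}\le\eta(\theta_{fs})+G-2b^{\min}.$$
Substituting this into (7) gives (T5′). ∎

### 4.2 Proof of Theorem 3.4

We bound $D$, then the number of measurements, and then $G$. The last step uses the following result.

**Theorem 4.2** *(Hoeffding's inequality [9]). If $Y$ is the average of $n$ independent random variables with values in $[0,1]$, then $P(|Y-\mathbb EY|>x)\le2e^{-2nx^2}$ for all $x\ge0$.* ∎

*Part (i): The rise in the last run.* Fix a learner. Set $W_0=0$ and $W_{k+1}=\max\{W_k+v_k,0\}$. Then $W_k\ge0$ is $\mathcal F_k$-measurable, and
$$W_{k+1}^2\le W_k^2+2W_kv_k+v_k^2.$$
By (4), the middle term has nonpositive mean. Since $\sum_{k\ge1}k^{-2\rho}\le4$, it follows that
$$\mathbb E[W_k^2]\le4r^2\sigma^2(L_\eta+8\sigma)^2\quad\text{for all }k.$$

Let $l'$ be the last round of the last run. Then $W_k=W_{l'+1}$ for all $k>l'$, so by Fatou's lemma the same bound holds for $\mathbb E[W_{l'+1}^2]$. The recursion gives $W_{l'+1}\ge\sum_{k=l}^{l'}v_k$ for every $l\le l'$. Lemma 4.1 therefore yields $0\le D\le W_{l'+1}+8r\sigma^2$, and so $\mathbb E[D^2]\le\delta^2$. By the Cauchy–Schwarz inequality,
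$$\mathbb E[D^{\max}\mid A]\le\Big(\frac1p\sum_i(\delta^{[i]})^2\Big)^{1/2}.\tag{9}$$

*Part (ii): The number of measurements.* Let $N$ be the total number of measurements made by all learners.

Suppose two consecutive rounds contain no measurement. Then nobody adopts in the first, and the second has the same state and the same broadcast. So nothing changes afterwards.

Successive rounds containing measurements are therefore at most two apart, and each such round $k$ satisfies $k+1\le2N$. Consequently
$$\sum_i\sum_k\frac{a_k^{[i]}}{(k+1)^\rho}\ge\frac N{(2N)^\rho}\ge\frac{N^{1-\rho}}2.$$
Summing (6) over the learners gives $\mathbb E[N^{1-\rho}]\le B-2$.

*Part (iii): The largest evaluation error.* Put $n=n_{\mathcal E}^{\min}$. List the measurements by round, and within a round by learner. The event that the $u$-th measurement is made by learner $i$ in round $k$ belongs to $\mathcal F_k$.

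On this event, given $\mathcal F_k$, the value $y_k^{[i]}$ is an average of at least $n$ independent variables, one for each environment. Each lies in $[0,1]$ and has mean $\eta(\theta_k^{[i]})$. Apply Theorem 4.2 and sum over $(i,k)$. The probability that the $u$-th measurement exists and has error above $x$ is then at most $2e^{-2nx^2}$.

With $T=e^{nx^2}$, a union bound, Markov's inequality and part (ii) give
$$P(G>x)\le P(N>T)+2Te^{-2nx^2}\le(B-2)T^{\rho-1}+2T^{-1}\le Be^{-(1-\rho)nx^2}.$$
Hence
$$(1-\rho)\,n\,\mathbb E[G^2\mid A]\le\int_0^\infty\min\Big\{1,\frac Bpe^{-t}\Big\}\,dt=1+\log\frac Bp.$$
Jensen's inequality and (9) now give $\mathbb E[X\mid A]\le\varepsilon(p)$. The last two assertions follow by taking expectations in (T4′) and (T5′). ∎

### 4.3 Proof of Proposition 3.5

*The problem.* Take a scalar robot with no obstacles, goal region $[0,\infty)$, initial state $-1$, and
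$$f(x,u)=u,\qquad d_E\equiv-w,\qquad\pi_\theta\equiv\theta.$$
The random number $w$ has a smooth density with mass $1/2$ in $(0,1)$ and mass $1/2$ in $(2,3)$. Since $x_t=\theta-w$ for all $t\ge1$, the robot arrives at time $1$ or never. Thus
$$J_E=1-e^{-1}\mathbf 1\{w\le\theta\},\qquad\eta(\theta)=1-e^{-1}P(w\le\theta),$$
and Assumption 3.1 holds. Put $c=1-e^{-1}$.

- For $\theta\in(1,2)$, the cost is $c$ or $1$ with equal probability, and $\eta(\theta)=c+1/(2e)$.
- For $\theta>3$, the cost is always $c$.

On each of these two intervals every sampled cost is constant in $\theta$, so $z=\nabla\eta=0$. We start all learners in these intervals. No gradient step is ever made, so only initial parameters are ever visited, and Assumption 3.2 holds with any $\sigma^{[i]}>0$. Every measured cost is at least $c$, so
$$m_k\ge c+b\quad\text{for all }k.\tag{10}$$

*Proof of (a).* Start one learner at $4$ and $M$ learners at $3/2$. By (1) and (10), a learner with $y_0\le c+2b$ never adopts. The first learner always meets this condition.

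For each of the others, $y_0$ is distributed as $c+\mathrm{Bin}(n,\frac12)/(en)$. They meet the condition independently, each with probability $\lambda$. If at least one of them does, the final costs differ by $1/(2e)$.

*Proof of (b).* Start learner 1 at $4/3$ and learner 2 at $5/3$. These parameters have the same expected cost, so $\eta(\theta_\infty^{[1]})=\eta(\theta_{fs}^{[1]})$.

With probability $4^{-n}$, we have $y_0^{[1]}=1$ and $y_0^{[2]}=c$. Since $c+b<1-b$, learner 1 then adopts $5/3$ in round 1 and sets $\zeta^{[1]}_2=c$. By (10) it never adopts again. Hence $P(A_1)\ge4^{-n}$. ∎

## 5 Conclusion

One telescoping inequality shows that FedGen terminates almost surely. Inspecting the adoption rule then gives consensus and improvement with the constants of [1], up to an explicitly bounded error. Without an error term both assertions are false, even when the gradients are exact. We have not tried to optimize the bound in Theorem 3.4. It would be interesting to know how much the error shrinks if broadcast policies are measured again before they are adopted.
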